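\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bd}{\mathbf d}
\newcommand{\td}{\tilde{\mathbf d}}
\newcommand{\bz}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\RF}{\widehat m^{RF}}
\newcommand{\FS}{\widehat m^{FS}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\im}{Im}

\title{\bf Finite Population Minimax Rates for Factorial Designs and Panel Experiments with Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the joint effect of $K$ binary treatments on compliers can be estimated from an experiment on $N$ units. Picchetti (2026) identifies the effect by a $K$-fold difference across assignments and studies its estimation for fixed $K$. The worst-case variance of that difference is of order $4^K/N$. I embed it in a family of weighted differences, provide confidence intervals that are valid in finite samples, and show that the best member of the family is minimax, up to universal constants, among all estimators and all adaptive designs. When the share of compliers is bounded below, uniformly consistent estimation is possible if and only if $K=o(\log^2N)$. I find the exact exponent of the minimax error throughout this range. For $\log N\ll K\ll\log^2N$, the error is $\exp\{-(1+o(1))\log^2N/(2\pi^2K)\}$. In panel experiments the same rates hold for complier response functions when take-up depends on past treatments and outcomes.
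\end{abstract}

\section{Introduction}

With one binary instrument and one binary treatment, a ratio of two differences in means recovers the average effect for compliers \citep{IA}. Factorial and panel experiments have several instruments and several treatments, and the natural target is the effect of one treatment sequence against another for the units that comply with all of them.

\citet{Pic} identifies this effect in a finite population. His Theorems 1 and 4 replace the two differences of the Wald ratio by $K$-fold differences, where $K$ is the length of the sequence. His Theorems 3 and 6 state normal limits for the corresponding estimators with $K$ fixed. However, a $K$-fold difference has $2^K$ terms. Its worst-case variance is of order at least $4^K/N$ for every choice of assignment probabilities, so it vanishes only if $K<\log_4N$. This leaves open whether longer sequences can be studied at all.

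In this paper, I show that they can, and I find the limit. I keep the target parameter and the behavioral assumptions, and obtain three results.
\begin{enumerate}
\item A weighted multiple difference attains the minimax error up to universal constants, for every $N$, every $K$ and every lower bound $\rho\le1/2$ on the share of compliers (Theorem 3). It comes with a finite-sample confidence interval (Theorem 2).
\item The exponent of the minimax error is an explicit function of $\log N/K$ (Theorem 4). For fixed $\rho$, the error vanishes exactly when $K=o(\log^2N)$. The sample needed for a given small error therefore falls from about $4^K$ to $e^{\Theta(\sqrt K)}$. Even if the usual balanced design is kept, it falls to $2^{K+o(K)}$.
\item In panels, the exclusion restriction for treatments can be relaxed to allow state dependence, with no loss in the rate (Theorems 5 and 6). The group of compliers is then specific to the treatment path.
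\end{enumerate}

The reason for the gain is that the multiple difference is an inclusion--exclusion formula. It starts from the units that take a sequence when assigned to it, and removes those who would have taken some part of it anyway. Exact removal requires exponentially large weights. Nearly exact removal, uniformly over compliance types, requires far smaller ones.

The paper is related to three lines of research. First, it builds on work on several treatments with imperfect compliance. \citet{Bl} and \citet{BP23} study factorial designs under the treatment exclusion restriction, and \citet{BP26} give bounds under weaker versions of it. \citet{Mi} and \citet{SS} identify dynamic complier effects, and \citet{Go} characterizes the linear combinations of assignment arms that isolate a group of response types exactly. These papers do not give minimax rates in the number of treatments, and I know of no earlier estimator that is uniformly consistent with $K\gg\log N$.

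Second, approximate inclusion--exclusion and its $\sqrt K$ threshold are due to \citet{LN}; see also \citet{KLS} and, for the adaptive question, the recent preprint \citet{Ad}. The degree needed to approximate the OR function within $\epsilon\ge2^{-K}$ is of order $\sqrt{K\log(1/\epsilon)}$ \citep{NS,BCWZ}. What matters here is the $\ell_1$ norm of the coefficients. For constant error it is known to lie between $2^{\Omega(\sqrt K)}$ and $2^{O(\sqrt K\log K)}$ \citep[see][]{CDL}. The square-root order is thus expected from that literature. What I add is its equivalence with the experimental problem and the exact exponent, including the constant $1/(2\pi^2)$ and the point at which exact inclusion--exclusion stops being optimal.

Finally, the methods have their own precedents. The duality between a bias--variance program and a two-prior lower bound follows \citet{DL} and, most closely, \citet{PSW}. The latter paper and \citet{MS} evaluate such programs by complex analysis, and \citet{OSW} smooth an alternating estimator to reduce its variance. Diagonalizing an ill-conditioned operator through a commuting second-order operator goes back to \citet{SP}, and \citet{CZ} do so for the Pascal matrix.

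Section 2 treats factorial designs and Section 3 panel experiments. Section 4 compares the sample requirements of the procedures, and Section 5 concludes. Appendix A proves the theorems, using the lemmas in Appendix B.

\section{Factorial Designs}

\subsection{Framework and Target Parameters}

There are $N$ units and $K$ binary factors. Unit $i$ receives an assignment $Z_i\in\{0,1\}^K$, takes treatments $D_i\in\{0,1\}^K$ and has outcome $Y_i$. Potential quantities are fixed, and only the assignment is random. I write $[K]=\{1,\dots,K\}$, and logarithms are natural unless a base is shown.

\medskip\noindent\textbf{Assumption 1 (No Spillovers):} $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i,Z_i)$.

\medskip\noindent\textbf{Assumption 2 (Exclusion Restrictions):} (i) $Y_i(\bd,\bz)=Y_i(\bd)$ and (ii) $D_{i,k}(\bz)=D_{i,k}(z_k)$.

\medskip\noindent\textbf{Assumption 3 (Monotonicity):} $D_{i,k}(1)\ge D_{i,k}(0)$.

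\medskip\noindent\textbf{Assumption 4 (Bounded Outcomes):} $|Y_i(\bd)|\le1$.

\medskip\noindent\textbf{Assumption 5 (Individualistic Assignment):} The vectors $Z_1,\dots,Z_N$ are independent, with known distributions $\pi_i(\bz)=\PP(Z_i=\bz)$.

\medskip
Assumptions 1--4 are those of \citet{Pic}, with the bound on outcomes normalized to one. Assumption 5 is weaker than his, since the entries of $Z_i$ may be dependent. It is used only for the upper bounds.

Let $\CC$ be the set of units that comply with every factor, and suppose that $\rho_{\CC}=|\CC|/N>0$. Fix two sequences $\bd\ne\td$. The local response function and the local causal effect are
\[
m(\bd)=\frac1{|\CC|}\sum_{i\in\CC}Y_i(\bd),\qquad \tau=m(\bd)-m(\td).
\]
If the experiment has further factors, assigned independently of these, one conditions on their assignments. Then $\tau$ is the local $k-p$ to $k$ effect of \citet{Pic}, with $K=p+1$.

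\subsection{Identification}

Say that unit $i$ \emph{can reach} $\bd$ if $D_i(\bz)=\bd$ for some $\bz$. For such a unit, let $A_i$ be the set of factors $k$ on which it takes $d_k$ under both assignments. The compliers are the units that can reach $\bd$ and have $A_i=\emptyset$. Let $S(\bz)=\{k:z_k\ne d_k\}$.

\medskip\noindent\textbf{Definition (Weighted Multiple Difference):} For $c=(c_0,\dots,c_K)\in\mathbb R^{K+1}$, put $w(\bz)=c_s/\binom Ks$ when $|S(\bz)|=s$. The reduced form and the first stage are
\[
\RF(\bd)=\frac1N\sum_{i=1}^N\frac{w(Z_i)}{\pi_i(Z_i)}\one\{D_i=\bd\}Y_i,\qquad
\FS(\bd)=\frac1N\sum_{i=1}^N\frac{w(Z_i)}{\pi_i(Z_i)}\one\{D_i=\bd\}.
\]
I require throughout that $\pi_i(\bz)>0$ whenever $w(\bz)\neq0$. The same definitions apply to $\td$.

\medskip
For $0\le s,a\le K$, define
\[
H_{sa}=\binom as\Big/\binom Ks,\qquad p_c(a)=\sum_{s=0}^Kc_sH_{sa},\qquad
b(c)=\max_{0\le a\le K}\big|p_c(a)-\one\{a=0\}\big|.
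\]

\begin{theorem}
Under Assumptions 1--5,
\[
\E[\RF(\bd)]=\frac1N\sum_{i\text{ can reach }\bd}p_c(|A_i|)\,Y_i(\bd),\qquad
\E[\FS(\bd)]=\frac1N\sum_{i\text{ can reach }\bd}p_c(|A_i|).
\]
These expectations are within $b(c)$ of $\rho_\CC m(\bd)$ and $\rho_\CC$, respectively. The only weights with $b(c)=0$ are $c^\Delta_s=(-1)^s\binom Ks$.
\end{theorem}

With $c=c^\Delta$ we have $w(\bz)=(-1)^{|S(\bz)|}$. Up to a sign that cancels in the ratio, this is the multiple difference in Theorem 1 of \citet{Pic}. It has $\|c^\Delta\|_1=2^K$. Other weights incur the known error $b(c)$ but can be much smaller.

\subsection{Estimation and Inference}

Let $\widehat m(\bd)$ be the ratio $\RF(\bd)/\FS(\bd)$ truncated to $[-1,1]$, with value $0$ if the denominator is zero. Set $\widehat\tau=\widehat m(\bd)-\widehat m(\td)$. Let $V$ be a known number such that $\sum_{\bz}w(\bz)^2/\pi_i(\bz)\le V$ for all $i$ and for both sequences. Inverting a test in the manner of \citet{AR} gives the interval
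\[
\mathcal U(\bd)=\Big\{u\in[-1,1]:\big|\RF(\bd)-u\,\FS(\bd)\big|\le2b(c)+\sqrt{8V/(\alpha N)}\Big\}.
\]

\begin{theorem}
Suppose that Assumptions 1--5 hold, and let $\bar e=b(c)+\sqrt{V/N}$. For all $N$ and $K$,
\[
\E|\widehat\tau-\tau|\le8\bar e/\rho_\CC .
\]
For $\alpha\in(0,1)$, the interval $\{u-\tilde u:u\in\mathcal U(\bd),\ \tilde u\in\mathcal U(\td)\}$ contains $\tau$ with probability at least $1-\alpha$. Its expected length is at most $20\bar e/(\rho_\CC\sqrt\alpha)$.
\end{theorem}

Three designs are of interest.
\begin{itemize}
\item The \emph{balanced design} has $\pi_i(\bz)=2^{-K}$. One can take $V=2^K\|c\|_1^2$.
\item The \emph{matched design} picks $\bd$ or $\td$ with equal probability, draws $s$ with probability $|c_s|/\|c\|_1$, and reverses $s$ entries chosen uniformly. Then $\pi_i(\bz)\ge|w(\bz)|/(2\|c\|_1)$, so one can take $V=2\|c\|_1^2$. If $c=0$, any design will do.
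\item The \emph{common-rate design} picks $\bd$ or $\td$ in the same way, draws a rate uniformly from $(0,1)$ for each unit, and reverses entries independently at that rate. The number of reversals is uniform on $\{0,\dots,K\}$, so one can take $V=2(K+1)\|c\|_1^2$. This design does not depend on $c$.
\end{itemize}

The bound for the matched design suggests choosing $c$ by the linear program
\begin{equation}\label{eq:LP}
\omega_K(\delta)=\min_{c\in\mathbb R^{K+1}}\big\{b(c)+\delta\|c\|_1\big\},\qquad \omega=\omega_K(N^{-1/2}).
\end{equation}
It has $O(K)$ variables and constraints, and it does not involve the share of compliers.

To state optimality, call a design \emph{adaptive} if it chooses the entries $Z_{i,k}$ in any order, using external randomization and all treatments and outcomes observed so far. A unit's outcome is observed after its $K$ treatments. This includes every nonadaptive design, such as complete randomization. Define
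\[
\RR(N,K,\rho)=\inf\ \sup\ \E|\widehat\tau-\tau|,
\]
where the infimum is over all adaptive designs and all estimators, and the supremum is over populations that satisfy Assumptions 1--4 and have $\rho_\CC\ge\rho$.

\begin{theorem}
For all $N,K\ge1$, all $\bd\ne\td$ and all $\rho\in(0,1/2]$,
\[
\frac1{720}\min\Big\{1,\frac\omega\rho\Big\}\le\RR(N,K,\rho)\le12\min\Big\{1,\frac\omega\rho\Big\}.
\]
The upper bound is attained by a solution of \eqref{eq:LP} with its matched design.
\end{theorem}

It remains to evaluate $\omega$. Let $P(x)=x^2(1-x)$, whose maximum on $[0,1]$ is $P(2/3)=4/27$. For $0\le h\le4/27$, define
\[
\gamma_h(x)=2\arccosh\sqrt{\max\{1,h/P(x)\}},\qquad
I_0(h)=\int_0^{2/3}\gamma_h,\qquad I_1(h)=\int_{2/3}^1\gamma_h .
\]
Put $\lambda_*=I_0(1/8)-I_1(1/8)\approx1.016$, and define $\Phi$ on $[0,\infty)$ by
\[
\Phi\big(I_0(h)-I_1(h)\big)=I_1(h)\quad(0\le h\le1/8),\qquad
\Phi(\lambda)=\lambda-\log2\quad(\lambda\ge\lambda_*).
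\]
Lemma 4 shows that $\Phi$ is well defined, continuous and strictly increasing. It also shows that $\Phi(\lambda)>\lambda-\log2$ for $\lambda<\lambda_*$, and that $\Phi(\lambda)\sim2\lambda^2/\pi^2$ as $\lambda\to0$.

\begin{theorem}
Let $N\to\infty$, and let $K\geq 1$ depend on $N$ in any way.
\begin{enumerate}
\item[(i)] If $K=o(\log^2N)$, then
\[
\log\frac1\omega=(1+o(1))\,K\,\Phi\Big(\frac{\log N}{2K}\Big).
\]
\item[(ii)] If $K/\log^2N$ is bounded away from zero, then so is $\omega$.
\end{enumerate}
Moreover, $\omega=2^K/\sqrt N$ whenever $N\ge9^K$.
\end{theorem}

The multiple difference gives the value $2^K/\sqrt N=e^{-K(\lambda-\log2)}$ in \eqref{eq:LP}, where $\lambda=\log N/(2K)$. Its exponent is therefore optimal precisely when $\lambda\ge\lambda_*$, that is, for $K$ up to about $0.49\log N$.

\begin{corollary}
Let $N\to\infty$. In (i)--(iii), $\rho\in(0,1/2]$ is fixed.
\begin{enumerate}
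\item[(i)] $\RR(N,K,\rho)\to0$ if and only if $K=o(\log^2N)$.
\item[(ii)] If $K/\log N\to\infty$ and $K=o(\log^2N)$, then
\[
\RR(N,K,\rho)=\exp\Big\{-(1+o(1))\frac{\log^2N}{2\pi^2K}\Big\}.
\]
\item[(iii)] Under the balanced design, a weighted multiple difference is uniformly consistent if $K\le(1-\epsilon)\log_2N$ for a fixed $\epsilon>0$. No estimator is uniformly consistent under this design if $N/2^K\to0$.
\item[(iv)] Suppose that $\rho=e^{-gK}$ with $g>0$, and that $\log N/(2K)\to\lambda\in(0,\infty)$. Then $\RR(N,K,\rho)$ tends to zero if $\Phi(\lambda)>g$, and is bounded away from zero if $\Phi(\lambda)<g$.
\end{enumerate}
\end{corollary}

\section{Panel Experiments}

\subsection{Framework and Assumptions}

Now unit $i$ has a binary assignment $Z_{i,t}$, a binary treatment $D_{i,t}$ and an outcome $Y_{i,t}$ in each period, as in the extension by \citet{Pic} of the framework of \citet{BRS}.

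\medskip\noindent\textbf{Assumption 6 (Outcomes):} $Y_{i,t}=Y_{i,t}(D_{i,1:t})$, and all potential outcomes lie in $[-1,1]$.

\medskip\noindent\textbf{Assumption 7 (Monotone State-Dependent Take-Up):} $D_{i,t}=G_{i,t}(D_{i,1:t-1},Z_{i,t})$, where $G_{i,t}(\cdot,1)\ge G_{i,t}(\cdot,0)$.

\medskip\noindent\textbf{Assumption 8 (Sequential Individualistic Assignment):} Given the past, the assignments of a period are independent across units. The probability that $Z_{i,t}=1$ is a known function of the observed history of unit $i$.

\medskip
The treatment exclusion restriction in \citet{Pic} is the case in which $G_{i,t}$ ignores its first argument. Assumption 7 lets take-up depend on past treatments, and hence on past outcomes, so it allows for habit and learning. It is a sequential form of the weak treatment exclusion of \citet{BP26}.

Fix a period $t$ and a lag $p$, and set $K=p+1$. For $\bd=(d_{t-p},\dots,d_t)$, the compliers along $\bd$ are
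\[
\CC(\bd)=\big\{i:\ G_{i,j}\big((d^{obs}_{i,1:t-p-1},d_{t-p:j-1}),z\big)=z\ \text{ for }z=0,1\text{ and }t-p\le j\le t\big\}.
\]
Let $m(\bd)$ be the average of $Y_{i,t}(d^{obs}_{i,1:t-p-1},\bd)$ over $\CC(\bd)$, and let $\tau=m(\bd)-m(\td)$.

This is a lag-$p$ causal effect when $\CC(\bd)=\CC(\td)$. The two groups coincide under treatment exclusion, and they coincide under Assumption 7 alone if the paths differ only in the last period. In other cases each response function refers to its own group.

\subsection{Identification}

Let $\pi_i(\bz)$ be the probability that $Z_{i,t-p:t}=\bz$, given the history up to period $t-p-1$. It is a product of known probabilities, and it can be computed at the realized path. Define $\RF$ and $\FS$ as before, using $Z_{i,t-p:t}$, $D_{i,t-p:t}$ and $Y_{i,t}$.

\begin{theorem}
Under Assumptions 6--8, and conditionally on the history up to period $t-p-1$,
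\[
\Big|\E[\RF(\bd)]-\frac{|\CC(\bd)|}N\,m(\bd)\Big|\le b(c),\qquad
\Big|\E[\FS(\bd)]-\frac{|\CC(\bd)|}N\Big|\le b(c).
\]
\end{theorem}

Taking $c=c^\Delta$ shows that the ratio in Theorem 4 of \citet{Pic} identifies a complier response function even under state dependence.

\subsection{Estimation and Inference}

\begin{theorem}
Under Assumptions 6--8, Theorem 2 holds conditionally on the history up to period $t-p-1$, with $\rho_\CC=\min\{|\CC(\bd)|,|\CC(\td)|\}/N$. The bounds of Theorem 3 hold for the minimax error over all sequential designs and all estimators, when the populations satisfy Assumptions 6--7 and have $\rho_\CC\ge\rho$ after every history. They also hold if the populations are restricted to satisfy treatment exclusion.
\end{theorem}

Hence, for fixed $\rho$, local lag-$p$ effects can be estimated uniformly consistently if and only if $p=o(\log^2N)$. Adapting the encouragements to observed take-up cannot extend this range.

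\section{Comparison of Sample Requirements}

Suppose that $\lfloor N/2\rfloor$ units take $\bd$ under every assignment and have outcome one, and that the rest are compliers. Under $c^\Delta$, each unit of the first kind contributes to both stages a term with mean zero and second moment $\sum_\bz1/\pi_i(\bz)\ge4^K$. Both stages then have variance at least $\lfloor N/2\rfloor4^K/N^2$, for every design that satisfies Assumption 5. Table 1 sets this beside Corollary 1.

\begin{table}[h]
\centering
\caption{Sample size at which the worst-case error vanishes, for fixed $\rho$ and $K\to\infty$}
\medskip
\begin{tabular}{lll}
\hline
Procedure & Design & Requirement\\ \hline
Multiple differences (variance of each stage) & best individualistic & $N\gg4^K$\\
Weighted differences & balanced & $N=2^{(1+o(1))K}$\\
Weighted differences & matched & $\log N\gg\sqrt K$\\
Any estimator (necessary condition) & any adaptive & $\log N\gg\sqrt K$\\ \hline
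\end{tabular}
\end{table}

The gain can persist when joint compliance decays geometrically. If $\rho=e^{-0.01K}$, which corresponds to about 99\% compliance per factor, numerical evaluation of Corollary 1(iv) puts the threshold near $N=e^{0.43K}$. Making $2^K/(\rho\sqrt N)$ small takes about $e^{1.41K}$ units. These are asymptotic comparisons. For the two-factor voter mobilization experiment analyzed by \citet{Pic}, we have $N\ge9^K$, and his weights solve \eqref{eq:LP}.

\section{Conclusion}

Exact multiple differences are rate-optimal for short treatment sequences, and stop being so at an explicit length proportional to $\log N$. Weighted differences are rate-optimal at every length, and remain consistent for all $K=o(\log^2N)$. No design or estimator goes further.

The results concern the worst-case error for one contrast chosen in advance. The full gain uses a design centered on that contrast, and the constants in Theorems 2 and 3 have not been optimized.

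\section*{Appendix A - Main Proofs}

\subsection*{Proof of Theorem 1}

By Assumptions 2(ii) and 3, each map $z_k\mapsto D_{i,k}(z_k)$ is constant or the identity. If one of them is constantly $1-d_k$, the unit cannot reach $\bd$ and contributes zero. Otherwise,
\begin{equation}\label{eq:cube}
\one\{D_i(\bz)=\bd\}=\one\{S(\bz)\subseteq A_i\}.
\end{equation}
The set $A_i$ has $\binom{|A_i|}s$ subsets of size $s$. So the unit's term in the first stage has expectation $\sum_\bz w(\bz)\one\{S(\bz)\subseteq A_i\}=p_c(|A_i|)$. Its term in the reduced form is the same term multiplied by $Y_i(\bd)$.

Replacing $p_c(|A_i|)$ by $\one\{A_i=\emptyset\}$ changes each summand by at most $b(c)$, which gives the two bounds. Finally, $p_{c^\Delta}(a)=\sum_s(-1)^s\binom as=\one\{a=0\}$. No other weights have this property, because $H$ is triangular with nonzero diagonal.

\subsection*{Proof of Theorem 2}

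Drop the argument $\bd$, and let $\mathcal E=|\RF-\rho_\CC m|+|\FS-\rho_\CC|$. Each stage is an average of independent terms with second moments at most $V$. By Theorem 1, $\E[\mathcal E]\le2\bar e$. For every $u\in[-1,1]$,
\begin{equation}\label{eq:ratio}
\rho_\CC|u-m|\le|\RF-u\FS|+\mathcal E .
\end{equation}
The estimate $\widehat m$ minimizes $|\RF-u\FS|$ over $[-1,1]$, and the value at $u=m$ is at most $\mathcal E$. Hence $\E|\widehat m-m|\le4\bar e/\rho_\CC$. Adding the bounds for the two sequences gives the first claim.

The variable $\RF-m\FS$ has mean at most $2b(c)$ in absolute value, and variance at most $4V/N$. By Chebyshev's inequality, $m\notin\mathcal U$ with probability at most $\alpha/2$. A union bound gives the coverage.

The threshold that defines $\mathcal U$ is at most $\bar e\sqrt{8/\alpha}$. By \eqref{eq:ratio}, each of the two intervals has expected length at most $2(\sqrt{8/\alpha}+2)\bar e/\rho_\CC\le10\bar e/(\rho_\CC\sqrt\alpha)$.

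\subsection*{Proof of Theorem 3}

For a solution of \eqref{eq:LP} and its matched design, $\bar e\le\sqrt2\,\omega$. The upper bound follows from Theorem 2, since $8\sqrt2<12$ and $|\widehat\tau-\tau|\le4$. For the lower bound, fix a design and an estimator, and let $r$ be their worst-case expected error.

\medskip\noindent\emph{Step 1: unobserved potential outcomes.} Let $n=\lceil\rho N\rceil$ given units be compliers, and let the others be never-takers. Draw the compliers' outcomes $Y_i(\bd)$ and $Y_i(\td)$ as independent uniform signs, and set all other outcomes to zero. Given the data, at least $n$ of these signs are unobserved, and they remain independent and uniform.

A sum $\Sigma$ of $j$ such signs is symmetric. So for every constant $u$, H\"older's inequality gives $\E|\Sigma-u|\ge\E|\Sigma|\ge(\E\Sigma^2)^{3/2}(\E\Sigma^4)^{-1/2}\ge\sqrt{j/3}$. Thus $r\ge(3n)^{-1/2}$. If $\rho N<48$, this gives $r\ge1/12$ and we are done. Assume from now on that $\rho N\ge48$. Then $n\le4\rho N/3$, and
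\begin{equation}\label{eq:step1}
(\rho N)^{-1/2}\le2r .
\end{equation}

\noindent\emph{Step 2: two distributions over populations.} By Lemma 1, there is $\nu\in\mathbb R^{K+1}$ with $\nu_0=\omega$, $\|\nu\|_1\le1$ and $\|H\nu\|_\infty\le N^{-1/2}$. Define a probability vector $\mu$ by
\[
\mu_0=3\rho/2,\qquad \mu_a=|\nu_a|/8\quad(0<a<K),\qquad \mu_K=1-\sum_{a<K}\mu_a .
\]
Since $\mu_0\le3/4$, we have $\mu_K\ge(1+|\nu_K|)/8$. Let $\theta=\min\{1,\rho/\omega\}/40$, so that $\theta|\nu_a|\le\mu_a$ for every $a$.

Under $\PP_\pm$, generate the units independently as follows. Draw $a$ from $\mu$, and draw $A_i$ uniformly among the subsets of $[K]$ of size $a$. The unit takes $d_k$ on each factor $k\in A_i$ and complies on the other factors. Its outcome $Y_i(\bd)$ is a random sign with mean $\pm\theta\nu_a/\mu_a$, and its other potential outcomes are zero. Assumptions 1--4 hold. Among compliers, $Y_i(\bd)$ has mean $\pm\tau_0$, where
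\[
\tau_0=\theta\omega/\mu_0=\min\{1,\omega/\rho\}/60 .
\]

\noindent\emph{Step 3: the two data distributions are close.} Given the population, the probability of an observed history is a design factor, which depends only on that history, times one compatibility indicator for each unit. So the units remain independent given any history. A unit's treatments are observed before its outcome, and $A_i$ has the same law under $\PP_+$ and $\PP_-$. Hence each assignment and each treatment has the same conditional law, given the preceding history, under both.

If $D_i\ne\bd$, the outcome is zero. If $D_i=\bd$ and $|S(Z_i)|=s$, the history reveals about unit $i$ exactly that $S(Z_i)\subseteq A_i$. A uniform set of size $a$ contains a given set of size $s$ with probability $H_{sa}$. So the outcome is a sign with conditional mean $\pm x$, where
\[
x=\frac{\theta(H\nu)_s}{(H\mu)_s},\qquad |x|\le\frac{\theta N^{-1/2}}{\mu_K}\le\frac1{5\sqrt N}.
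\]
The Kullback--Leibler divergence between these two laws is $x\log\frac{1+x}{1-x}\le3x^2\le1/(8N)$. By the chain rule, the divergence between the laws of all the data is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Therefore
\begin{equation}\label{eq:test}
\PP_+(\widehat\tau\le0)+\PP_-(\widehat\tau\ge0)\ge3/4 .
\end{equation}

\noindent\emph{Step 4: conclusion.} Let $\mathcal G=\{|\CC|\ge\rho N\}$. The number of compliers is binomial with mean $3\rho N/2$, so Chebyshev's inequality gives $\PP_\pm(\mathcal G^c)\le6/(\rho N)\le1/8$. Given $\CC$, the effect $\tau$ is an average of $|\CC|$ independent signs with mean $\pm\tau_0$. Thus, by \eqref{eq:step1},
\[
\E_\pm\big[|\widehat\tau\mp\tau_0|\one_{\mathcal G}\big]\le r+(\rho N)^{-1/2}\le3r .
\]
By Markov's inequality, each probability in \eqref{eq:test} is at most $1/8+3r/\tau_0$. Hence $r\ge\tau_0/12$, which is the lower bound.

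\subsection*{Proof of Theorem 4}

Put $\delta=N^{-1/2}$, $L=\log(1/\delta)$ and $\lambda=L/K$. For (i), it suffices to consider subsequences on which $\lambda\to\lambda_0\in[0,\infty]$.

Suppose that $\lambda_0=\infty$. The vector $\nu=(\delta,0,\dots,0)$ in Lemma 1 and the weights $c^\Delta$ in \eqref{eq:LP} give $\delta\le\omega\le2^K\delta$. So $\log(1/\omega)\sim L\sim K\Phi(\lambda)$.

Suppose that $\lambda_0=0$. Then $K\to\infty$ and $\sqrt K\ll L\ll K$. Lemmas 5 and 6 give $\log(1/\omega)\sim2L^2/(\pi^2K)$, which is asymptotic to $K\Phi(\lambda)$ by Lemma 4.

Suppose that $0<\lambda_0<\infty$. Then $K\to\infty$, and Lemmas 2 and 3 give
\[
\frac1K\log\frac1\omega\ \longrightarrow\ \min_{0\le h\le4/27}\max\big\{I_1(h),\ \lambda_0-I_0(h)+2I_1(h)\big\}.
\]
Indeed, one inequality follows by applying Lemma 3 along convergent subsequences to the maximizing eigenvector in Lemma 2. The other follows by applying it to eigenvectors whose parameters $h_K$ tend to a minimizing $h$. By Lemma 4 the limit is $\Phi(\lambda_0)>0$, and $\Phi$ is continuous. This proves (i).

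For (ii), $K\to\infty$ and $L\le A\sqrt K$ for some constant $A\ge1$. Since $\omega_K$ is nondecreasing, $\omega\ge\omega_K(e^{-A\sqrt K})$. This is bounded away from zero by Lemma 5.

Finally, let $N\ge9^K$ and $\nu_a=\delta(-1)^a\binom Ka2^{K-a}$. Then $\|\nu\|_1=3^K\delta\le1$, and
\[
\sum_s\binom Ks(H\nu)_su^s=\sum_a\nu_a(1+u)^a=\delta(1-u)^K .
\]
So $\|H\nu\|_\infty=\delta$, and Lemma 1 gives $\omega\ge2^K\delta$. The weights $c^\Delta$ attain this value.

\subsection*{Proof of Corollary 1}

Parts (i), (ii) and (iv) follow from Theorems 3 and 4 and the properties of $\Phi$. In particular, $\Phi(\lambda)$ is bounded below by a positive multiple of $\min\{\lambda,\lambda^2\}$, so $K\Phi(\lambda)\to\infty$ when $K=o(\log^2N)$. Necessity in (i) uses Theorem 4(ii) along a subsequence.

For (iii), let $N'=\lfloor N/2^K\rfloor\ge\lfloor N^\epsilon\rfloor$, and choose $c$ to attain $\omega_K(N'^{-1/2})$. Under the balanced design, $\bar e\le\omega_K(N'^{-1/2})$. This tends to zero because $K=O(\log N')$.

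Conversely, take two populations of compliers with $Y_i(\bd)\equiv\pm1$ and all other outcomes zero. They have $\tau=\pm1$, and they produce the same data unless some $Z_i=\bd$. So the worst-case error is at least $1-N2^{-K}$.

\subsection*{Proof of Theorem 5}

By induction over periods, the assignment path $\bz$ leads unit $i$ to take $\bd$ if and only if
\[
G_{i,j}\big((d^{obs}_{i,1:t-p-1},d_{t-p:j-1}),z_j\big)=d_j\qquad\text{for all }t-p\le j\le t .
\]
For fixed $\bd$, the left side is a function of $z_j$ alone, and it is constant or the identity. So either the unit cannot reach $\bd$, or \eqref{eq:cube} holds with $A_i$ the set of periods in which this function is constant. The units with $A_i=\emptyset$ form $\CC(\bd)$. The proof of Theorem 1 now applies.

\subsection*{Proof of Theorem 6}

By Assumptions 6--8, the units' paths are independent given the earlier history. The proof of Theorem 2 uses only this independence, the second-moment bound $V$ and the bias bounds of Theorem 5, one sequence at a time. The matched design can be run by drawing each path at the start of period $t-p$. This gives the upper bounds.

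For the lower bound, use the populations in the proof of Theorem 3, with the $K$ factors as periods $t-p,\dots,t$. Set all treatments outside these periods to zero, and all outcomes outside period $t$ to zero. These populations satisfy treatment exclusion, and on them any sequential design is an adaptive design in the sense of Section 2.3.

\section*{Appendix B - Auxiliary Lemmas}

Lemma 1 gives the dual of \eqref{eq:LP}. Lemmas 2--4 evaluate the program when $\log(1/\delta)$ is proportional to $K$, and Lemmas 5--6 do so when it is of smaller order. Vectors are indexed by $0,\dots,K$.

\begin{lemma}
For $\delta>0$, $\ \omega_K(\delta)=\max\{\nu_0:\ \|\nu\|_1\le1,\ \|H\nu\|_\infty\le\delta\}$.
\end{lemma}

\subsection*{Proof of Lemma 1}

We have $b(c)=\max_{\|\nu\|_1\le1}(\nu_0-c'H\nu)$. By linear programming duality, the minimum over $c$ and the maximum over $\nu$ can be exchanged. The infimum of $\delta\|c\|_1-c'H\nu$ over $c$ is zero if $\|H\nu\|_\infty\le\delta$, and $-\infty$ otherwise. This proves the lemma.

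\bigskip
In Lemmas 2--4, let $n=K+1$ and $B_s=s^2(n-s)$, so that $B_0=B_n=0$. Define the symmetric tridiagonal matrix $J$ by
\[
(Jv)_s=B_{s+1}(v_s-v_{s+1})+B_s(v_s-v_{s-1})+sv_s .
\]
Its entries next to the diagonal are nonzero. So its eigenvalues are simple, and every eigenvector has $v_0\ne0$ and $v_K\ne0$. Let $\mathcal V$ be an orthonormal basis of eigenvectors.

\begin{lemma}
Let $\Lambda=\max_{v\in\mathcal V}\min\{|v_K|,\ \delta v_K^2/|v_0|\}$. Then
\[
n^{-1/2}\Lambda\le\omega_K(\delta)\le n^{3/2}\Lambda,\qquad\text{and}\qquad\sum_{v\in\mathcal V}\Big(\frac{v_K^2}{v_0}\Big)^2=\binom{2K}K .
\]
\end{lemma}

\subsection*{Proof of Lemma 2}

Reversing the columns of $H$ gives the symmetric matrix
\[
M_{sj}=H_{s,K-j}=\frac{(K-s)!\,(K-j)!}{K!\,(K-s-j)!}\quad(s+j\le K),\qquad M_{sj}=0\quad(s+j>K).
\]
I first show that $JM$ is symmetric. If $q=K-s-j\ge0$, then
\[
B_{s+1}(M_{sj}-M_{s+1,j})=(s+1)^2jM_{sj},\qquad
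B_s(M_{sj}-M_{s-1,j})=-\Big(s^2j+\frac{s^2j^2}{q+1}\Big)M_{sj}.
\]
Hence $(JM)_{sj}=\{2sj+s+j-s^2j^2/(q+1)\}M_{sj}$. If $s+j=K+1$, then $(JM)_{sj}=-B_sM_{s-1,j}=-sj\,s!\,j!/K!$. If $s+j>K+1$, the entry is zero. All three expressions are symmetric, so $JM=MJ$.

Each $v\in\mathcal V$ is therefore an eigenvector of $M$. The last row of $M$ is $(1,0,\dots,0)$, so the eigenvalue is $\kappa_v=v_0/v_K$. By Lemma 1,
\[
\omega_K(\delta)=\max\{\nu_K:\ \|\nu\|_1\le1,\ \|M\nu\|_\infty\le\delta\}.
\]
The vectors $\pm n^{-1/2}\min\{1,\delta/|\kappa_v|\}\,v$ are feasible, which gives the lower bound. Every feasible $\nu$ satisfies $|\nu'v|\le1$ and $|\kappa_v\,\nu'v|=|v'M\nu|\le\sqrt n\,\delta$. The expansion $\nu_K=\sum_v(\nu'v)v_K$ then gives the upper bound.

Finally, $Mc^\Delta=(0,\dots,0,1)'$, because $p_{c^\Delta}(a)=\one\{a=0\}$. So $v'c^\Delta=v_K/\kappa_v=v_K^2/v_0$. The identity follows from $\|c^\Delta\|_2^2=\binom{2K}K$.

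\begin{lemma}
Write the eigenvalues of $J$ as $4n^3h_K$. As $K\to\infty$, all the $h_K$ lie in $[0,4/27+o(1)]$, and every point of $[0,4/27]$ is within $o(1)$ of one of them. If $h_K\to h$ along a sequence of values $K\to\infty$, the corresponding unit eigenvectors satisfy
\[
-K^{-1}\log|v_0|\to I_0(h),\qquad -K^{-1}\log|v_K|\to I_1(h).
\]
\end{lemma}

\subsection*{Proof of Lemma 3}

The argument is of the usual kind for recurrences with slowly varying coefficients \citep[compare][]{KV}. Put $P_s=B_s/n^3=P(s/n)$.

The range of the eigenvalues follows from $v'Jv=\sum_sB_s(v_s-v_{s-1})^2+\sum_ssv_s^2$. Given $h\in[0,4/27]$, choose $x\in[0,1]$ with $P(x)=h$. Let $v$ be the unit vector proportional to $(-1)^s$ on $\lfloor\sqrt K\rfloor$ consecutive indices nearest $xK$, and zero elsewhere. Then $\|(n^{-3}J-4h)v\|_2\to0$, so some $h_K$ tends to $h$.

Now let $v$ be a unit eigenvector with $h_K\to h$, and set $u_s=(-1)^sv_s$. Then
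\begin{equation}\label{eq:rec}
P_{s+1}u_{s+1}+P_su_{s-1}=(4h_K-P_s-P_{s+1}-s/n^3)\,u_s,\qquad0\le s\le K .
\end{equation}
For $1\le s\le K$, let $U_s=(u_s,u_{s-1})'$, and write \eqref{eq:rec} as $U_{s+1}=T_sU_s$ for $s<K$. For $x\in[0,1]$, let $F_K(x)=K^{-1}\log\|U_s\|_2$ with $s=\max\{1,\lceil xK\rceil\}$.

\medskip\noindent\emph{Step 1: a bound on growth and decay.} We have $\|T_s^{\pm1}\|\le C/\min\{P_s,P_{s+1}\}$ for an absolute constant $C$. So the steps with $s/n$ within $\epsilon$ of $0$ or $1$ change $F_K$ by at most $O(\epsilon\log(1/\epsilon))+o(1)$ in total. For the other steps, $T_s-T(s/n)\to0$ uniformly, where
\[
T(x)=\begin{pmatrix}4h/P(x)-2&-1\\1&0\end{pmatrix}.
\]
Both $T(x)$ and its inverse have spectral radius $e^{\gamma_h(x)}$. Unitary triangularization gives $\|T(x)^{\pm l}\|\le C_\epsilon\,l\,e^{l\gamma_h(x)}$ on $[\epsilon,1-\epsilon]$. Split the steps into blocks of fixed length $l$. Letting $K\to\infty$, then $l\to\infty$, and then $\epsilon\to0$, we obtain
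\begin{equation}\label{eq:growth}
|F_K(x')-F_K(x)|\le\int_x^{x'}\gamma_h+o(1)\qquad\text{uniformly in }0\le x\le x'\le1 .
\end{equation}

\noindent\emph{Step 2: the bound is attained near the ends.} Let $x_1\le2/3\le x_2$ be the roots of $P=h$ in $[0,1]$. Then $\gamma_h=0$ on $[x_1,x_2]$. If $h=0$, this is the whole interval and the present step is not needed. Let $h>0$, and fix a small $\epsilon>0$.

For large $K$ and $s+1\le(x_1-\epsilon)n$, the ratios $r_{s+1}=u_{s+1}/u_s$ are at least one. This follows by induction from $P_0=0$, since \eqref{eq:rec} gives
\[
P_{s+1}r_{s+1}\ge4h_K-2P_s-P_{s+1}-s/n^3\ge P_{s+1}.
\]
If also $s\ge\epsilon n$, put $g_s=\gamma_h(s/n)$, which is bounded and bounded away from zero. Uniformly in these $s$, we have $r_{s+1}=2\cosh g_s-1/r_s+o(1)$. So the ratios are bounded, and
\[
|r_{s+1}-e^{g_{s+1}}|\le e^{-g_s}|r_s-e^{g_s}|+o(1).
\]
It follows that $r_s=e^{g_s}+o(1)$ uniformly for $2\epsilon\le s/n\le x_1-\epsilon$. Use \eqref{eq:growth} on the remaining pieces and let $\epsilon\to0$. This gives $F_K(x')-F_K(x)=\int_x^{x'}\gamma_h+o(1)$ uniformly on $[0,x_1]$. The same argument, run downward from $P_n=0$, gives this equality with the opposite sign on $[x_2,1]$.

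\medskip\noindent\emph{Step 3: normalization.} Steps 1 and 2 show that $F_K(x)-F_K(2/3)\to-|\int_x^{2/3}\gamma_h|$ uniformly. Since $n^{-1/2}\le\max_s\|U_s\|_2\le1$, it follows that $F_K(2/3)\to0$. By \eqref{eq:rec} at $s=0$ and $s=K$, the ratios $\|U_1\|_2/|v_0|$ and $\|U_K\|_2/|v_K|$ lie between $1$ and $Cn^3$. Evaluating $F_K$ at $0$ and $1$ completes the proof.

\begin{lemma}
The function $W=I_0-2I_1$ increases strictly on $[0,1/8]$, decreases strictly on $[1/8,4/27]$, and has $W(1/8)=\log2$. The function $\Phi$ is well defined, continuous and strictly increasing, and
\[
\Phi(\lambda)=\min_{0\le h\le4/27}\max\{I_1(h),\ \lambda-W(h)\}.
\]
Moreover, $\Phi(\lambda)>\lambda-\log2$ for $\lambda<\lambda_*$, and $\Phi(\lambda)\sim2\lambda^2/\pi^2$ as $\lambda\to0$.
\end{lemma}

\subsection*{Proof of Lemma 4}

Let $0<h<4/27$, let $x_1<x_2$ be as above, and write $y(x)=\sqrt{h-P(x)}$. Where $P(x)<h$, we have $\partial_h\gamma_h(x)=1/(\sqrt h\,y(x))$. By Tonelli's theorem, $I_0$ and $I_1$ are absolutely continuous, with
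\[
\sqrt h\,I_0'(h)=\int_0^{x_1}\frac{dx}y,\qquad\sqrt h\,I_1'(h)=\int_{x_2}^1\frac{dx}y .
\]
The following substitution, an instance of the addition law on a cubic curve, relates the two integrals. For $t\ge0$, let $\xi_-(t)<\xi_+(t)$ be the roots of
\[
\xi^2-(1+t^2)\xi+2\sqrt h\,t=0 .
\]
The discriminant $\mathcal D=(1+t^2)^2-8\sqrt h\,t$ is positive, because $(1+t^2)^2\ge8\sqrt{4/27}\,t$. Direct calculation gives
\[
h-P(\xi_\pm)=(\sqrt h-t\xi_\pm)^2,\qquad\xi_\pm'=\mp2(\sqrt h-t\xi_\pm)/\sqrt{\mathcal D}.
\]
The roots are nonnegative, start at $0$ and $1$, and satisfy $P(\xi_\pm)\le h$. By continuity, $\xi_-\le x_1$ and $\xi_+\ge x_2$.

Put $t_j=\sqrt h/x_j=\sqrt{1-x_j}$, so that $t_2<t_1$. At $t=t_j$, the number $x_j$ is a root of the quadratic. The derivative $\xi_-'$ vanishes only at $t_1$, and $\xi_+'$ vanishes only at $t_2$. So, as $t$ runs from $0$ to $t_1$, the root $\xi_-$ rises from $0$ to $x_1$. Meanwhile $\xi_+$ falls from $1$ to $x_2$ and then rises to $1+t_1^2-x_1=2-2x_1$. Both roots satisfy $|d\xi|/y(\xi)=2\,dt/\sqrt{\mathcal D}$. Therefore
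\[
\int_0^{x_1}\frac{dx}y=\int_{x_2}^1\frac{dx}y+\int_{x_2}^{2-2x_1}\frac{dx}y,\qquad\text{and so}\qquad
\sqrt h\,W'(h)=\int_1^{2-2x_1}\frac{dx}y .
\]
The last integral has the sign of $1/2-x_1$, which is the sign of $1/8-h$. This proves the monotonicity of $W$. Taking exponential rates in the identity of Lemma 2, with the help of Lemma 3, gives $\max W=\log2$.

Both $I_1$ and $I_0-I_1=I_1+W$ vanish at $0$ and increase strictly on $[0,1/8]$, and $\lambda_*=I_1(1/8)+\log2$. So $\Phi$ is well defined, continuous and strictly increasing.

In the minimization, any $h>1/8$ is worse than $h=1/8$. On $[0,1/8]$, the first term increases and the second decreases. If $\lambda<\lambda_*$, they cross at the $h<1/8$ with $I_0(h)-I_1(h)=\lambda$. Their common value there is $\Phi(\lambda)=\lambda-W(h)>\lambda-\log2$. If $\lambda\ge\lambda_*$, the minimum is $\lambda-\log2$.

Finally, let $h\to0$. Substitute $x=\sqrt h\,u$ in $I_0$ and $1-x=hu$ in $I_1$. Dominated convergence gives
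\[
I_0(h)\sim2\sqrt h\int_0^1\arccosh(u^{-1})\,du=\pi\sqrt h,\qquad
I_1(h)\sim2h\int_0^1\arccosh(u^{-1/2})\,du=2h .
\]
Hence $\Phi(\lambda)\sim2\lambda^2/\pi^2$.

\bigskip
The last two lemmas use the generalized hyperbolic secant density. For an integer $n\ge1$, Euler's beta integral and the product formula for $\Gamma$ give
\begin{equation}\label{eq:f}
f_n(y):=\frac1{2\pi}\int_{\mathbb R}e^{iyr}\sech^{2n}r\,dr=\frac{4^{n-1}|\Gamma(n+iy/2)|^2}{\pi\,\Gamma(2n)}=f_n(0)\prod_{j\ge n}\Big(1+\frac{y^2}{4j^2}\Big)^{-1}.
\end{equation}
This is an even probability density, and $\int e^{iyr}f_n(y)\,dy=\sech^{2n}r$ for $|\im r|<\pi/2$. For $r=\xi+i\eta$, I also use
\begin{equation}\label{eq:mod}
|\sinh r|^2=\sinh^2\xi+\sin^2\eta,\qquad|\cosh r|^2=\sinh^2\xi+\cos^2\eta .
\end{equation}

\begin{lemma}
Let $K\to\infty$. If $\sqrt K\ll L\ll K$, then $\omega_K(e^{-L})\ge\exp\{-(2/\pi^2+o(1))L^2/K\}$. If $L=A\sqrt K$ for a constant $A\ge1$, then $\omega_K(e^{-L})$ is bounded away from zero.
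\end{lemma}

\subsection*{Proof of Lemma 5}

Put $\beta=(4/\pi)L(1+L/K)$ and $X=\beta^2/K$. For large $K$, we have $\beta\le K$ and $\pi\beta/4-X/8\ge L$. With $t=\tanh^2r$ and $0<\eta\le\pi/4$, define
\[
\nu_a=-\frac1{2\pi}\int_{\im r=\eta}\binom Ka t^a(1-t)^{K-a}\,\frac{e^{i\beta r}}{r^2}\,dr .
\]
The integrand is holomorphic for $0<\im r<\pi/2$, and is $O(|r|^{-2})$ in closed substrips. So $\nu_a$ does not depend on $\eta$. It is real by the symmetry $r\mapsto-\bar r$. Note that $\int_{\im r=\eta}|r|^{-2}|dr|=\pi/\eta$.

The factorial moments of the binomial distribution give $\sum_aH_{sa}\binom Kat^a(1-t)^{K-a}=t^s$. On the line $\eta=\pi/4$ we have $|t|=1$, by \eqref{eq:mod}. Hence
\[
\|H\nu\|_\infty\le e^{-\pi\beta/4}.
\]
On any line, \eqref{eq:mod} gives $|t|+|1-t|\le1+2\tan^2\eta$. Choosing $\eta=\beta/(4K)$,
\[
\|\nu\|_1\le Q:=\frac{2K}\beta\exp\Big\{-\frac X4+2K\tan^2\frac\beta{4K}\Big\}.
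\]
Since $Q\ge e^{-X/8}$, the vector $\nu/Q$ is feasible in Lemma 1 for $\delta=e^{-L}$.

For $\im r>0$, we have $-r^{-2}e^{i\beta r}=\int_\beta^\infty(y-\beta)e^{iyr}dy$. Exchange the integrals and move the contour to the real line to obtain
\[
\nu_0=\int_\beta^\infty(y-\beta)f_K(y)\,dy .
\]
The inequality $\cosh r\le e^{r^2/2}$ gives $f_K(0)\ge(4\pi K)^{-1/2}$. Since $\sum_{j\ge K}j^{-2}\le1/(K-1/2)$, equation \eqref{eq:f} gives $f_K(y)\ge f_K(0)e^{-y^2/(4K-2)}$. Restricting the integral to $y\le\beta+\sqrt K$, we get
\[
\omega_K(e^{-L})\ge\frac{\nu_0}Q\ge\frac{\sqrt X}{8\sqrt\pi}\exp\Big\{-\frac{(\beta+\sqrt K)^2}{4K-2}+\frac X4-2K\tan^2\frac\beta{4K}\Big\}.
\]
The exponent is $-(1+o(1))X/8-O(1+\sqrt X)$, and $X\sim16L^2/(\pi^2K)$. Both claims follow.

\begin{lemma}
If $K\to\infty$ and $\sqrt K\ll L\ll K$, then $\omega_K(e^{-L})\le\exp\{-(2/\pi^2-o(1))L^2/K\}$.
\end{lemma}

\subsection*{Proof of Lemma 6}

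Fix $\epsilon\in(0,1/40)$, and put
\[
\beta=\frac L{\pi/4+\epsilon},\qquad X=\frac{\beta^2}K,\qquad\ell=\lceil\epsilon\beta\rceil,\qquad n=K-\ell .
\]
Then $X\to\infty$ and $\beta=o(K)$, while $X$ and $\log K$ are $o(\beta)$. All inequalities below are for large $K$.

\medskip\noindent\emph{Step 1: the weights.} The map $t=\tanh^2r$ sends the strip $|\im r|<\pi/4$ onto the unit disc, identifying only $r$ and $-r$. Hence
\[
\psi(t)=\int_{-\beta}^\beta\cos(yr)f_n(y)\,dy=\sum_{j\ge0}\psi_jt^j
\]
is holomorphic in the disc and bounded by $e^{\pi\beta/4}$. Its coefficients are real and obey the same bound. Define $c$ by
\[
\sum_{s=0}^Kc_st^s=(1-t)^\ell\sum_{j=0}^n\psi_jt^j .
\]
Since $\log2<1$, we have $e^{-L}\|c\|_1\le(K+1)2^\ell e^{-\epsilon\beta}\le e^{-X}$. It remains to bound $b(c)$.

\medskip\noindent\emph{Step 2: a generating function.} Since $\binom KaH_{sa}=\binom{K-s}{a-s}$,
\[
\sum_a\binom Kap_c(a)\zeta^a=\sum_sc_s\zeta^s(1+\zeta)^{K-s}=\sum_{j\le n}\psi_j\zeta^j(1+\zeta)^{n-j}.
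\]
So $p_c(a)=0$ for $a>n$. For $a\le n$, the number $\binom Kap_c(a)$ is the coefficient of $\zeta^a$ in $\Psi(\zeta)=(1+\zeta)^n\psi(\zeta/(1+\zeta))$. With $\zeta=\sinh^2r$,
\begin{equation}\label{eq:Psi}
\Psi(\zeta)=(1+\zeta)^n\int_{|y|\le\beta}\cos(yr)f_n(y)\,dy=1-(1+\zeta)^n\int_{|y|>\beta}\cos(yr)f_n(y)\,dy .
\end{equation}
These formulas extend $\Psi$ to $\mathbb C\setminus(-\infty,-1]$, the image of the strip $|\eta|<\pi/2$, where $\eta=\im r$. For $|\eta|\le\theta<\pi/2$, the identity $\int e^{\theta y}f_n(y)\,dy=\sec^{2n}\theta$ gives
\begin{equation}\label{eq:tail}
\Big|\int_{|y|>\beta}\cos(yr)f_n(y)\,dy\Big|\le2\exp\{-\beta(\theta-|\eta|)+K\tan^2\theta\}.
\end{equation}
Taking $r=0$ and $\theta=\beta/(2K)$ gives $|1-p_c(0)|\le e^{-X/8}$.

Now let $1\le a\le n$. Put $x=a/K$, $R=x/(1-x)$ and $\sigma^2=Kx(1-x)$. The bound $\binom Ka\ge(8\sigma^2)^{-1/2}x^{-a}(1-x)^{a-K}$ \citep[Ch.~10, Lemma 7]{MWS} gives
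\begin{equation}\label{eq:binom}
\binom Ka^{-1}(1+R)^nR^{-a}\le3\sigma(1-x)^\ell .
\end{equation}
On the circle $\zeta=Re^{i\varphi}$ with $|\varphi|\le\pi$, let $q=|1+\zeta|/(1+R)$. By \eqref{eq:mod} and direct calculation,
\begin{equation}\label{eq:q}
q=1-2(1-x)\sin^2\eta,\qquad q^2=1-4x(1-x)\sin^2(\varphi/2).
\end{equation}

\noindent\emph{Step 3: the case $x\le\epsilon$.} Here $\sin^2\eta\le R\le2\epsilon$ on the circle, so $\sin^2\eta\ge\eta^2\cos^2\eta\ge(1-2\epsilon)\eta^2$. Since $n\ge(1-\epsilon)K$, the first identity in \eqref{eq:q} gives
\[
q^{(1-\epsilon)n}\le e^{-2(1-5\epsilon)K\eta^2}.
\]
Apply \eqref{eq:tail} with $\theta=\max\{|\eta|,\beta/(2K)\}$, for which $\tan^2\theta\le(1+3\epsilon)\theta^2$. The product of $q^{(1-\epsilon)n}$ and the left side of \eqref{eq:tail} is then at most
\[
2\exp\{-\beta(\theta-|\eta|)+(1+3\epsilon)K\theta^2-2(1-5\epsilon)K\eta^2\}.
\]
If $|\eta|\le\beta/(2K)$, use $\beta|\eta|-2K\eta^2\le X/8$ to bound the exponent by $-X/8+13\epsilon X/4$. Otherwise the exponent equals $-(1-13\epsilon)K\eta^2\le-(1-13\epsilon)X/4$. In both cases it is at most $-(1/8-4\epsilon)X$.

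The second identity in \eqref{eq:q} gives $q\le e^{-2x(1-x)\varphi^2/\pi^2}$. So the remaining factor $q^{\epsilon n}$ has average at most $C_\epsilon/\sigma$ over the circle. Apply Cauchy's formula to the last expression in \eqref{eq:Psi} and use \eqref{eq:binom} to obtain
\[
|p_c(a)|\le6C_\epsilon\,e^{-(1/8-4\epsilon)X}.
\]

\noindent\emph{Step 4: the case $x>\epsilon$.} Use the first expression in \eqref{eq:Psi}. It gives $|\Psi(\zeta)|\le|1+\zeta|^ne^{\beta|\eta|}$, and it extends continuously to each side of the cut. Put
\[
\Theta=\max_{0\le\eta\le\pi/2}\{\beta\eta-2n(1-x)\sin^2\eta\}\le\min\{2\beta,\ X/(1-x)\},
\]
where the inequality uses $\sin\eta\ge2\eta/\pi$ and $n\ge K/2$.

Integrate over the boundary of $\{|\zeta|<R\}\setminus(-\infty,-1]$. On the circle, \eqref{eq:q} gives $|\Psi(\zeta)\zeta^{-a}|\le(1+R)^nR^{-a}e^\Theta$. If $R>1$, the same bound holds on the cut $\zeta=-u$, $1\le u\le R$. This is because $(u-1)^nu^{-a}e^{\pi\beta/2}$ increases in $u$ when $a\le n$, and $u=R$ lies on the circle.

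The integral of $|d\zeta|/(2\pi|\zeta|)$ over the contour is at most $1+\log K$, since $R\le K$. With \eqref{eq:binom}, this gives
\[
|p_c(a)|\le3K(1-x)^\ell e^\Theta .
\]
If $1-x\le e^{-3/\epsilon}$, the right side is at most $3Ke^{-3\beta+2\beta}$. Otherwise it is at most $3K\exp\{-\epsilon^2\beta+e^{3/\epsilon}X\}$. Both are at most $e^{-X}$, because $X$ and $\log K$ are $o(\beta)$.

\medskip
Together, Steps 1--4 give $\omega_K(e^{-L})\le C'_\epsilon\,e^{-(1/8-4\epsilon)X}$. Therefore
\[
\liminf\ \frac K{L^2}\log\frac1{\omega_K(e^{-L})}\ \ge\ \frac{1/8-4\epsilon}{(\pi/4+\epsilon)^2}.
\]
The right side tends to $2/\pi^2$ as $\epsilon\to0$, which proves the lemma.

\end{document}
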